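# The exact price of scoring heterogeneous treatment effect estimators one at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effect (HTE) estimators are usually selected by giving each one a score on test data and keeping the best. We call any such rule a *leaderboard*, however the score is computed. In ordinary regression a leaderboard is rate optimal. We determine what it costs for treatment effects when the smoothness of the propensity score is unknown. Our main theorem characterizes all the regret exponents that one leaderboard can attain simultaneously over Hölder classes, for $M$ candidates and $n$ test units. It has three consequences. (1) For polynomially many candidates, a leaderboard can be minimax at any given smoothness below the parametric threshold. It is then minimax at no other, and its rate does not improve even in a randomized experiment. (2) The smallest loss it can guarantee across all smoothness levels is a factor $n^{1/16+o(1)}$, in every dimension. (3) If $\log M=n^{m+o(1)}$, an adaptively minimax leaderboard exists if and only if $m\ge1/2$. In contrast, selection by relative errors tuned to each pair of candidates attains every minimax exponent at once.

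## 1 Introduction

Many methods are available for estimating heterogeneous treatment effects, and they often disagree. Choosing among them is hard because the treatment effect of a test unit is never observed. The standard remedy is to build a surrogate for the test error of each estimator, by matching, imputation or influence functions, and to rank the estimators by it.

Gao (2024) argued that one should instead assess the *relative* error of two estimators. This quantity is linear in the treatment effect, and its estimator is doubly robust and has a small variance when the two estimators are close. However, that point estimator equals the difference of two absolute error estimators, so it ranks candidates exactly as they do. A basic question remains: how accurate can a choice based on absolute assessments be, and how much is gained by comparing estimators directly?

In this paper, we answer this question for Hölder classes of unknown smoothness. We allow the score of a candidate to be any function of that candidate and the test data. In regression with bounded outcomes nothing more is needed, since the held-out squared error has the optimal regret $O(\log M/n)$ (Györfi et al., 2002). For treatment effects, a score must trade confounding bias against variance. A pairwise comparison can base this trade-off on the distance between the two candidates, which a score cannot see.

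We show that this restriction costs a power of $n$, and we find the power exactly. The best leaderboards form a one-parameter family, which we construct by nesting randomly rounded second-order scores. The matching lower bound exhibits a long cycle of candidates in which an accurate rule must prefer each candidate to the next. No scores can produce such a cycle.

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 characterizes what leaderboards can attain. Section 4 treats selection by relative error and extends the characterization to smooth outcome regressions. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Formulation and background

### 2.1 Potential outcome model

The test data are $n$ i.i.d. units $Z_i=(X_i,W_i,Y_i)$, with covariates $X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)\in[-1,1]$. Write
$$e(x)=\mathbb P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y(w)\mid X=x],\qquad \tau=\mu_1-\mu_0 .$$
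Fix $\eta\in(0,1/4]$.

**Assumption 2.1 (Unconfoundedness).** $(Y(0),Y(1))\perp W\mid X$.

**Assumption 2.2 (Overlap).** $\eta\le e\le1-\eta$.

**Assumption 2.3 (Design).** The covariate distribution $\mathbb P_X$ is fixed and known, with a density between $\eta$ and $1/\eta$.

For $\alpha>0$ and $\beta\ge0$, let $\mathcal P(\alpha,\beta)$ contain the distributions satisfying these assumptions for which $e$ is $\alpha$-Hölder and $\mu_0,\mu_1$ are $\beta$-Hölder, with a fixed radius of at least one. The case $\beta=0$ places no restriction on the outcome regressions. Let $\mathcal P(\infty,\beta)$ be the subclass of randomized experiments, in which $e\equiv1/2$. Throughout,
$$s=(\alpha+\beta)/d .$$
The analyst does not know which class holds.

### 2.2 Absolute error, relative error and regret

Let $\|\cdot\|$ be the norm of $L_2(\mathbb P_X)$. As in Gao (2024), the absolute and relative errors are
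$$\phi(f)=\|f-\tau\|^2,\qquad \delta(f,f')=\phi(f)-\phi(f').$$
We are given a list of candidates $\hat\tau_1,\dots,\hat\tau_M$, with repetitions allowed. They are arbitrary measurable functions into $[-2,2]$, obtained independently of the test data. We assume
$$M\ge2,\qquad \log M=n^{m+o(1)},\qquad 0\le m<1 .$$
Lists of fixed or polynomial size have $m=0$.

A *selection rule* returns one candidate $\hat f$. It is a *leaderboard* if it returns the first candidate that minimizes a real-valued score $F(f)$. The score may depend in any way on $f$, the test data, $n$, $M$, $\mathbb P_X$ and auxiliary randomness, but not on the other candidates. We require only joint measurability as $f$ ranges over any finite-dimensional space.

Fix any $\kappa>1$. The regret of a rule is
$$\mathcal R_n(\alpha,\beta)=\sup_{\mathbb P\in\mathcal P(\alpha,\beta)}\ \sup_{\hat\tau_1,\dots,\hat\tau_M}\Big\{\mathbb E\,\phi(\hat f)-\kappa\min_i\phi(\hat\tau_i)\Big\}.$$
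Our exponents do not depend on $\kappa$, and our lower bounds use lists that contain $\tau$ itself. A rule *attains the profile* $r:(0,\infty)\to[0,\infty)$ if
$$\mathcal R_n(sd,0)\le n^{-r(s)+o(1)}\quad\text{for every }s>0 .$$
Theorem 4.1 shows that the minimax profile over all rules is
$$r^*(s)=\min\Big\{1-m,\ \frac{2s(2-m)}{1+2s}\Big\}. \tag{1}$$
The word "minimax" will always refer to this exponent.

### 2.3 Literature on HTE evaluation

Common criteria use matching (Rolling and Yang, 2014), influence functions (Alaa and van der Schaar, 2019), the R-loss (Nie and Wager, 2021) or a doubly robust loss. Minimizing any of them is a leaderboard, and so is following the sign of the relative error estimator of Gao (2024). Guo and Gao (2025) use that estimator to build confidence sets for the winner. Lan and Syrgkanis (2024) aggregate candidates with a remainder of $\log M/n$ plus a squared product of nuisance errors. Guo et al. (2025) fit the nuisance functions separately for each pair of candidates to gain robustness. These works analyze particular criteria, whereas we bound the performance of every score.

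Our building blocks are second-order influence functions (Robins et al., 2008; Newey and Robins, 2018) and the random-sign mixtures of Robins et al. (2009). These tools give minimax rates for estimating a smooth $\tau$ (Kennedy et al., 2024; Liu and Neykov, 2026; Hou and Li, 2026). For $m=0$, (1) is the familiar exponent for the squared error of average effect functionals, for which adaptation costs only logarithms (Liu et al., 2021).

Selection by pairwise comparisons is classical (Birgé, 2006; Baraud et al., 2017), and van der Laan et al. (2026) apply it to off-policy evaluation. Birgé and Massart (1993) showed that particular minimum contrast estimators can be suboptimal. Our lower bound has the form of a constrained risk inequality (Brown and Low, 1996), but it constrains only leaderboards. We also borrow the threshold rule of Lepski (1990), randomly shifted rounding as used by Impagliazzo et al. (2022), and the cosine prior of the van Trees method (Gill and Levit, 1995).

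## 3 Absolute error and its limits

We first construct a family of leaderboards. We then state that no other leaderboard does better.

### 3.1 Absolute error estimation via second-order influence functions

**Levels.** Fix $\theta\in(0,1-m]$ and write $\ell_n=\log n$. Let $k_0$ be the smallest $d$-th power that is at least $n^{2-m-\theta}$, and let $k_j=64^{dj}k_0$. Level $j$ partitions $[0,1]^d$ into $k_j$ equal cubes, called cells. Define
$$\sigma_j^2=\frac{\ell_n\log(Mn^3)\,k_j}{n^2},\qquad \nu_j=\frac{\ell_n\sqrt{k_j}}n,\qquad t_j=\sigma_j^2+\ell_n\nu_j,\qquad \Gamma_j=\frac{\sigma_j^4}{\sigma_0^2}.$$
We use the levels $0\le j\le J$ for which $\sigma_j\le1$. Note that $\sigma_0^2=n^{-\theta+o(1)}$.

**Pairs.** On the first half of the data, compute a histogram estimator $\tilde e$ of $e$ with $\lceil n^{1/(2d)}\rceil^d$ bins. Set it to $1/2$ on empty bins and truncate it to $[\eta,1-\eta]$. Put $\omega=1/\{\tilde e(1-\tilde e)\}$.

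From the second half, keep the first $n'\sim\mathrm{Poisson}(n/4)$ units, or all of them if $n'$ is too large. A cell $c$ is *occupied* if it contains at least two kept units. We denote the first two by $Z_c,Z_c'$. Give the cell the weight
$$w_c=\frac{\mathbb P_X(c)}{\mathbb P\{\mathrm{Poisson}(n\mathbb P_X(c)/4)\ge2\}}.$$

**Scores.** Fix a level $j$. Let $\Pi_0$ and $\Pi$ be the $L_2(\mathbb P_X)$ projections onto functions that are polynomials of degree at most $d$ and $2d$, respectively, on each cell. Let $\mathbb E_c$ denote expectation given that the covariates lie in $c$, and let $K^0$ and $K$ be the two projection kernels with respect to $\mathbb E_c$. For a function $g$ of $X$ and functions $D_1,D_2$ of $Z$, set
$$K_g(x,x')=\{g(x)+g(x')\}K(x,x')-\mathbb E_c[K(x,X)g(X)K(X,x')],$$
$$S_j(g;D_1,D_2)=\sum_{c\text{ occupied}}w_c\,D_1(Z_c)\big\{g(X_c)D_2(Z_c)-K_g(X_c,X_c')D_2(Z_c')\big\}.$$
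This statistic estimates $\mathbb E[g\operatorname{Cov}(D_1,D_2\mid X)]$. For a candidate $f$, write $f^\circ=f-\Pi_0f$ and $D_f=Y-W\,\Pi_0f(X)$, and define
$$L_j(f)=S_j(\omega;D_f,D_f)-2S_j(\omega f^\circ;W,D_f)+S_j\big(\omega (f^\circ)^2;W,W\big). \tag{2}$$
The score $L_j(f)$ estimates $\phi(f)$ up to a term that does not depend on $f$. Finer levels have less bias and more noise. We monitor the bias through
$$\hat q_j=\sum_{c\text{ occupied}}w_c\,W_c\{1-K^0(X_c,X_c')W_c'\}.$$

**Algorithm 1 (Leaderboard with parameter $\theta$).**

1. Draw independent uniform variables $u_1,\dots,u_J$ on $[0,1]$, shared by all candidates.
2. Let $\hat\jmath$ be the smallest $j$ such that $\ell_n(\hat q_j-\hat q_i)\le3t_i$ for all levels $i>j$.
3. Set $F_{\hat\jmath}=L_{\hat\jmath}$. For $j=\hat\jmath+1,\dots,J$, with $\Phi$ the standard normal distribution function, set
$$F_j(f)=\Gamma_j\Big\{\big\lfloor L_j(f)/\Gamma_j+u_j\big\rfloor+\Phi\big(F_{j-1}(f)\big)\Big\}. \tag{3}$$
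4. Output the score $F(f)=F_J(f)$.

The ranking is lexicographic. The least biased score, coarsely rounded, decides first. Less noisy scores break the ties.

### 3.2 Limits of absolute error

For $\theta\in(0,1-m]$, define
$$r_\theta(s)=\min\left\{\theta,\ r^*(s),\ \max\Big(\frac{4s}{1+4s},\ \frac{(4-2m-\theta)s}{1+s}\Big)\right\}. \tag{4}$$

**Theorem 3.1.** *A profile $r$ is attained by some leaderboard if and only if there is $\theta\in(0,1-m]$ such that $r(s)\le r_\theta(s)$ for all $s>0$. Algorithm 1 attains $r_\theta$.*

**Corollary 3.1.**

- *(a) Some leaderboard attains $r^*$ if and only if $m\ge1/2$.*
- *(b) Let $m=0$ and $s_0<1/2$. Some leaderboard is minimax at $s_0$. Any such leaderboard is minimax at no other $s$, and it satisfies $\mathcal R_n(\infty,0)\ge n^{-r^*(s_0)-o(1)}$.*
- *(c) Let $m=0$. The minimum of $\sup_s\{r^*(s)-r(s)\}$ over profiles attained by leaderboards is $1/16$.*

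The table gives some exponents for $m=0$. Larger is better.

| | $s=1/16$ | $s=1/6$ | $s=1/4$ | $s\ge1/2$ |
|---|---|---|---|---|
| Minimax | 2/9 | 1/2 | 2/3 | 1 |
| Leaderboard, $\theta=1$ | 1/5 | 3/7 | 3/5 | 1 |
| Leaderboard, $\theta=15/16$ | 1/5 | 7/16 | 49/80 | 15/16 |
| Leaderboard, $\theta=1/2$ | 7/34 | 1/2 | 1/2 | 1/2 |

The two terms of the maximum in (4) correspond to the two devices in Algorithm 1. A leaderboard can measure the roughness of $e$. This is a quadratic functional, which explains the exponent $4s/(1+4s)$ (Bickel and Ritov, 1988). Against confounding that is too weak to be measured, it can protect itself by rounding, at a cost in the smoother classes. The next result shows that this cost cannot be reduced.

**Proposition 3.1.** *Assume the following conditions.*

- *(a) $\alpha>\beta\ge0$, and the number $r$ satisfies*
$$\max\Big\{2s,\ \frac{4sd}{d+4\alpha}\Big\}<r<\frac{2s(2-m)}{1+2s}.$$
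- *(b) A leaderboard satisfies $\mathcal R_n(\alpha,\beta)=o(n^{-r})$.*

*Then the same leaderboard satisfies*
$$\mathcal R_n(\infty,\beta)\ge n^{-(4-2m-r-r/s)-o(1)} .$$

The proof uses confounded data whose true effect is $f_N$ and whose apparent effect is $f_0$. We join these by small steps $f_0,f_1,\dots,f_N$. Shown only $f_i$ and $f_{i+1}$, no rule can reliably tell the data from a randomized experiment with effect $f_i$. A rule that is accurate in experiments therefore prefers $f_i$ to $f_{i+1}$. By (b), it also prefers $f_N$ to $f_0$, which closes the cycle.

## 4 Relative error estimation and selection

We now show that the scores (2) attain every minimax exponent once the level may depend on the pair.

### 4.1 Relative error estimation with a pair-specific level

**Algorithm 2 (Selection by relative error).** Use the levels with $\theta=1-m$, so that $k_0\asymp n$.

1. For each pair $f,f'$, let $j$ be the largest level with $\ell_n\sigma_j^2\le\|f-f'\|^2$, or $j=0$ if there is none.
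2. Let $\hat\delta(f,f')$ be $L_j(f)-L_j(f')$, truncated at $\pm\ell_n\|f-f'\|^2$.
3. Output a candidate $f$ that minimizes $\max_i\hat\delta(f,\hat\tau_i)$.

**Theorem 4.1.**

- *(a) Algorithm 2 satisfies $\mathcal R_n(\alpha,\beta)\le n^{-r^*(s)+o(1)}$ for all $\alpha>0$ and $\beta\ge0$.*
- *(b) Every selection rule satisfies $\mathcal R_n(sd,0)\ge n^{-r^*(s)-o(1)}$ for all $s>0$.*

### 4.2 What relative error gains

Gao (2024) observed that the noise of a relative error estimator is proportional to $\|f-f'\|$. Algorithm 2 uses this known distance to choose the least biased score whose noise the pair can tolerate. It never estimates the bias or the smoothness.

The resulting $\hat\delta$ is antisymmetric, but it is not built as a difference of two absolute scores. By Corollary 3.1(a), this is essential whenever $m<1/2$. No choice of nuisance learners, pseudo-outcomes or cross-fitting scheme lets an estimator of the form $\hat\phi(f)-\hat\phi(f')$ match its guarantee.

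### 4.3 Beyond arbitrary outcome regressions

One may also ask a score to be doubly robust in rate, so that it benefits from the smoothness of either nuisance function. For lists of polynomial size the answer is unchanged.

**Theorem 4.2.** *Let $m=0$.*

- *(a) Some leaderboard satisfies $\mathcal R_n(\alpha,\beta)\le n^{-r(s)+o(1)}$ for all $\alpha>0$ and $\beta\ge0$ if and only if $r\le r_\theta$ for some $\theta\in(0,1]$.*
- *(b) Fix $\alpha>\beta\ge0$ with $s<1/2$. Any leaderboard with $\mathcal R_n(\alpha,\beta)\le n^{-r^*(s)+o(1)}$ has $\mathcal R_n(\infty,\beta)\ge n^{-r^*(s)-o(1)}$.*

Part (b) shows that the obstruction persists when the outcome regressions have a known positive smoothness.

## 5 Discussions

We have characterized the rates at which HTE estimators can be selected by scoring them separately. Unless $\log M\ge n^{1/2-o(1)}$, every score loses a power of $n$ at some smoothness, while pair-specific relative errors lose none. Several questions remain.

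- Our results determine exponents only. They concern expected regret and worst-case lists, so they do not show how large the gap is on benchmark datasets.
- The upper bounds use the known covariate distribution. The lower bounds continue to hold when it is unknown, but a rough design can change minimax rates (Hou and Li, 2026).
- We have not characterized profiles that depend on $\alpha$ and $\beta$ separately, or extended Theorem 4.2(a) to $m>0$.

## Appendix A Notations

Constants $C$ and $c_0,c_1,\dots$ may depend on the fixed parameters of the problem. They and all $o(\cdot)$ terms are uniform over the distribution and the list, and $n$ is always large. For a partition into $k$ cells, write $h=k^{-1/d}$ and $g^\perp=g-\Pi g$.

In the upper bounds we assume $s\le1/2$. This loses nothing, because Hölder classes are nested up to their radius, and $r^*$ and $r_\theta$ are constant for $s\ge1/2$.

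By Assumption 2.3 and the equivalence of norms on polynomials of fixed degree, $|K|,|K^0|\le C$. Hence both projections are bounded on $L_1$ and $L_\infty$, and $|\Pi_0g|\le C\,\mathbb E_c|g|$ on the cell $c$. Taylor's theorem gives
$$\|e-\Pi_0e\|_\infty\le Ch^\alpha,\qquad \|\mu_w-\Pi_0\mu_w\|_\infty\le Ch^\beta,$$
and the same bounds hold for $\Pi$. At level $j$, define
$$q_j=\|e-\Pi_0e\|^2,\qquad B_j=\ell_nk_j^{-2\beta/d}q_j\le\ell_n^2k_j^{-2s}.$$
The partitions are nested, so $B_j$ is nonincreasing. Finally, $f_*$ is a best candidate in the list and $\phi_*=\phi(f_*)$.

## Appendix B Proofs

### B.1 Properties of the scores

**Lemma B.1.** *There is $\epsilon_n\to0$ such that, with probability at least $1-1/n$, the following hold for all levels and all candidates $f$ in the list.*

- *(a) $|L_j(f)-L_j(\tau)-\phi(f)|\le\epsilon_n\phi(f)+\sigma_j^2+B_j$.*
- *(b) $|\hat q_j-q_j-\mathbb E[e(1-e)]|\le\nu_j$.*
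- *(c) For $j\ge1$, the difference $L_{j-1}(\tau)-L_j(\tau)$ is within $4\nu_j+Ck_{j-1}^{-s}$ of either $0$ or $L_{j-1}(0)-L_j(0)$.*

*Proof.* By the Chernoff and Hoeffding inequalities, $\|\omega e(1-e)-1\|_\infty=o(1)$ with probability $1-o(1/n)$. We condition on such a first half of the data. We also extend the second half to an infinite i.i.d. sequence, which changes the statistics with exponentially small probability. The cells are then independent, and the pair in an occupied cell is i.i.d. from the conditional distribution on that cell. Since $k_j\ge n$, we have $w_c\asymp k_j/n^2$.

**Mean.** For bounded $\varphi_1,\varphi_2$ and independent $X,X'$ in a cell,
$$\mathbb E_c[K_g(X,X')\varphi_1(X)\varphi_2(X')]=\mathbb E_c[g(\varphi_1\Pi\varphi_2+\varphi_2\Pi\varphi_1-\Pi\varphi_1\Pi\varphi_2)]=\mathbb E_c[g(\varphi_1\varphi_2-\varphi_1^\perp\varphi_2^\perp)].$$
With $\bar D=\mathbb E[D\mid X]$, it follows that
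$$\mathbb ES_j(g;D_1,D_2)=\mathbb E\big[g\{\operatorname{Cov}(D_1,D_2\mid X)+\bar D_1^\perp\bar D_2^\perp\}\big].$$
Therefore
$$\mathbb EL_j(f)=\mathbb E\big[\omega\{\operatorname{Var}(Y-Wf\mid X)+(\bar D_f^\perp-f^\circ e^\perp)^2\}\big].$$
Now put $g=f-\tau$, and define
$$\zeta=(\mu_0+e\tau^\circ)^\perp-\tau^\circ e^\perp,\qquad \mathcal Ag=(e\,\Pi_0g)^\perp+g^\circ e^\perp .$$
Since $\operatorname{Cov}(Y-W\tau,W\mid X)=0$ and $\bar D_f=\mu_0+e\tau^\circ-e\,\Pi_0g$,
$$\mathbb EL_j(f)=\mathbb E[\omega\operatorname{Var}(Y-W\tau\mid X)]+\mathbb E[\omega e(1-e)g^2]+\mathbb E[\omega(\zeta-\mathcal Ag)^2]. \tag{5}$$
The product $\Pi_0e\cdot\Pi_0g$ has degree at most $2d$, so $(e\,\Pi_0g)^\perp=((e-\Pi_0e)\Pi_0g)^\perp$. Together with $\|e^\perp\|^2\le q_j$ and the Cauchy–Schwarz inequality, this gives
$$\|\zeta\|_\infty\le Ch^\beta,\qquad\|\mathcal Ag\|\le Ch^\alpha\|g\|,\qquad\mathbb E|\mathcal Ag|\le C\sqrt{q_j}\,\|g\|. \tag{6}$$
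Hence
$$|\mathbb EL_j(f)-\mathbb EL_j(\tau)-\phi(f)|\le o(1)\phi(f)+Ch^\beta\sqrt{q_j}\|g\|\le o(1)\phi(f)+B_j .$$
The last step uses $Cxy\le C^2x^2/(4\ell_n)+\ell_ny^2$.

**Deviations.** An occupied cell contributes to $L_j(f)-L_j(\tau)$ a term of size at most
$$Cw_c\{|g(X_c)|+|g(X_c')|+\mathbb E_c|g|\}.$$
These independent contributions are bounded by $Ck_j/n^2$, and their variances sum to at most $C\|g\|^2k_j/n^2$. Let $x=\log(Mn^3)$. By Bernstein's inequality, with probability at least $1-2\exp(-x)$ the deviation from the mean is at most
$$C\|g\|\sqrt{xk_j}/n+Cxk_j/n^2\le o(1)\phi(f)+\sigma_j^2 .$$
A union bound over $M$ candidates and $O(\ell_n)$ levels proves (a).

In the same way, with probability $1-o(1/n)$, each of $\hat q_j$, $L_j(\tau)$ and $L_j(0)$ deviates from its mean by at most $C\sqrt{\ell_nk_j}/n+C\ell_nk_j/n^2$. This is at most $\nu_j$, because $\sigma_j\le1$ implies $k_j/n^2\le\ell_n^{-2}$. Part (b) follows from
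$$\mathbb E\hat q_j=\mathbb Ee-\|\Pi_0e\|^2=\mathbb E[e(1-e)]+q_j .$$

For (c), use (5) and (6). If $\beta\ge\alpha$, then $\mathbb EL_j(\tau)$ is within $Ch^{2\beta}\le Ck_j^{-s}$ of a number that does not depend on $j$. If $\alpha\ge\beta$, the same holds for $\mathbb EL_j(\tau)-\mathbb EL_j(0)$, with error $C(h^{2\alpha}+h^{\alpha+\beta})\le Ck_j^{-s}$. ∎

Since $\phi\le16$, the complement of this event adds at most $16/n$ to any regret. We work on the event from now on.

**Lemma B.2.** *If $0<r\le\min\{\theta,r^*(s)\}$, some level satisfies $\sigma_j^2+k_j^{-2s}\le n^{-r+o(1)}$. If $r\le r_\theta(s)$, the same level satisfies $\min(\Gamma_j,t_j)\le n^{-r+o(1)}$.*

*Proof.* Take the first $j$ with $k_j\ge n^{r/(2s)}$. If $j=0$, then $\Gamma_0=\sigma_0^2=n^{-\theta+o(1)}$, and both claims hold. Otherwise $k_j\asymp n^{r/(2s)}$, so
$$\sigma_j^2=n^{m-2+r/(2s)+o(1)},\qquad\nu_j=n^{r/(4s)-1+o(1)},\qquad\Gamma_j=n^{\theta+2m-4+r/s+o(1)}.$$
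The first quantity is at most $n^{-r+o(1)}$ because $r\le r^*(s)$. In particular $j\le J$. The second obeys the same bound if $r\le4s/(1+4s)$, and the third does if $r\le(4-2m-\theta)s/(1+s)$. ∎

### B.2 Upper bounds

*Proof of Theorem 3.1, sufficiency.* Here $\beta=0$, so $B_j=\ell_nq_j$. Let
$$\rho=\min_j\{B_j+\min(\Gamma_j,t_j)\},$$
attained at $j^*$. By Lemma B.2, $\rho\le n^{-r_\theta(s)+o(1)}$. Note also that $\sigma_j^2\le\min(\Gamma_j,t_j)$.

**A good starting level.** We claim that some $j_1\ge\hat\jmath$ satisfies
$$\sigma_{j_1}^2+B_{j_1}\le6\rho,\qquad\sup_f|F_{j_1}(f)-L_{j_1}(f)|\le4\rho. \tag{7}$$
By Lemma B.1(b), $\ell_n(\hat q_j-\hat q_i)$ is within $2t_i$ of $B_j-B_i$ whenever $i>j$. There are four cases.

- If $j^*<\hat\jmath$, then $j^*$ failed the test in step 2, and so did $\hat\jmath-1$. Hence $B_{j^*}\ge B_{\hat\jmath-1}>t_{\hat\jmath}\ge\sigma_{\hat\jmath}^2$. Take $j_1=\hat\jmath$.
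- If $j^*=\hat\jmath$, take $j_1=\hat\jmath$.
- If $j^*>\hat\jmath$ and $t_{j^*}\le\Gamma_{j^*}$, then $B_{\hat\jmath}\le B_{j^*}+5t_{j^*}$ and $\sigma_{\hat\jmath}^2\le t_{j^*}$. Take $j_1=\hat\jmath$.
- Otherwise take $j_1=j^*$, and use $|F_j-L_j|\le2\Gamma_j$, which follows from (3).

**Propagation through the levels.** Let $\gamma=(1-1/\kappa)/4$. Consider a candidate with $\phi(f)>\kappa\phi_*$ and $\gamma\phi(f)>12\rho$. Lemma B.1(a) gives
$$L_j(f)-L_j(f_*)\ge3\gamma\phi(f)-2\sigma_j^2-2B_j .$$
By (7), this exceeds $24\rho$ at $j=j_1$, so $F_{j_1}(f)>F_{j_1}(f_*)$. For $j>j_1$ it implies
$$L_j(f)-L_j(f_*)\ge2\gamma\phi(f)-2\sigma_j^2. \tag{8}$$

Suppose that $F_{j-1}(f)>F_{j-1}(f_*)$ but $F_j(f)\le F_j(f_*)$. Then the integer part in (3) is strictly smaller for $f$ than for $f_*$. By (8), this requires both $\phi(f)<\sigma_j^2/\gamma$ and the event
$$E_j=\big\{\text{the fractional part of }L_j(f_*)/\Gamma_j+u_j\text{ is below }2\sigma_j^2/\Gamma_j\big\}.$$
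This event does not depend on $f$, and it has probability at most $2\sigma_j^2/\Gamma_j$. The selected candidate has $F_J(\hat f)\le F_J(f_*)$, so
$$\phi(\hat f)\le\kappa\phi_*+\frac{12\rho}\gamma+\frac1\gamma\sum_{j=1}^J\sigma_j^2\mathbf 1_{E_j}. \tag{9}$$
The last sum has expectation at most $2J\sigma_0^2=n^{-\theta+o(1)}$. Since $r_\theta\le\theta$, Algorithm 1 attains $r_\theta$. ∎

*Proof of Theorem 4.1(a).* Let $\psi=\min_j(\sigma_j^2+B_j)$, attained at $j^*$. By Lemma B.2, $\psi\le n^{-r^*(s)+o(1)}$. For a pair of candidates, put $\Delta=\|f-f'\|$ and $\Sigma=\phi(f)+\phi(f')$. Then $\Delta^2\le2\Sigma$ and
$$|\delta|\le\Delta\sqrt{2\Sigma}\le\ell_n\Delta^2+\Sigma/(2\ell_n). \tag{10}$$

If $\Delta^2\ge\ell_n\psi$, the chosen level is at least $j^*$, so $\sigma_j^2+B_j\le2\Delta^2/\ell_n$. By Lemma B.1(a), the untruncated estimate has error $o(1)\Sigma$. By (10), truncation adds at most $\Sigma/(2\ell_n)$.

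If $\Delta^2<\ell_n\psi$, the truncation and (10) give $|\hat\delta-\delta|\le2\ell_n^2\psi+\Sigma/(2\ell_n)$.

Thus, for some $\epsilon_n'\to0$, every pair satisfies $|\hat\delta-\delta|\le\epsilon_n'\Sigma+2\ell_n^2\psi$. By the definition of $\hat f$,
$$(1-\epsilon_n')\phi(\hat f)-(1+\epsilon_n')\phi_*-2\ell_n^2\psi\le\hat\delta(\hat f,f_*)\le\max_i\hat\delta(f_*,\hat\tau_i)\le2\epsilon_n'\phi_*+2\ell_n^2\psi .$$
Hence $\phi(\hat f)\le\kappa\phi_*+5\ell_n^2\psi$. ∎

*Proof of Theorem 4.2(a), sufficiency.* We modify Algorithm 1. Put $t_j'=\ell_n\sigma_j$ and start from $F_0=L_0$. At level $j\ge1$, use (3) if $\Gamma_j\le t_j'$. Otherwise set
$$F_j=L_j+\Theta_j(F_{j-1}-L_j),\qquad\Theta_j(z)=\int_0^z\mathbf 1\{u\in I_j\}\,du. \tag{11}$$
Here $I_j$ is the union of the two intervals of half-width $t_j'$ centered at $0$ and at $L_{j-1}(0)-L_j(0)$. At every level, $|F_j-L_j|\le4\min(\Gamma_j,t_j')$.

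Now let $\rho=\min_j\{\ell_n^2k_j^{-2s}+\min(\Gamma_j,t_j')\}$, attained at $j_1$. Then (7) holds. Since $m=0$, we have $t_j'\le n^{o(1)}t_j$, so Lemma B.2 gives $\rho\le n^{-r_\theta(s)+o(1)}$. The proof of (9) carries over once we show that, for $j>j_1$ and the candidates $f$ considered there, a step (11) preserves the inequality $F_{j-1}(f)>F_{j-1}(f_*)$.

Suppose first that $\gamma\phi(f)>\sigma_j^2$. The function $\Theta_j$ is nondecreasing and 1-Lipschitz. Hence $F_j(f)-F_j(f_*)$ is a convex combination of $F_{j-1}(f)-F_{j-1}(f_*)$ and $L_j(f)-L_j(f_*)$. Both are positive, the latter by (8).

Suppose instead that $\gamma\phi(f)\le\sigma_j^2$. Then $\rho\le\sigma_j^2$, so $B_{j-1}\le\sigma_j^2$ and $k_{j-1}^{-s}\le\sigma_j$. Also $\nu_j\le\sigma_j\le1$. By Lemma B.1(a) and (c), the values of $L_{j-1}-L_j$ at $f$ and at $f_*$ lie within $C\sigma_j$ of the same one of the two centers. Moreover, $|F_{j-1}-L_{j-1}|\le4t_{j-1}'\le t_j'/2$. Both arguments of $\Theta_j$ therefore lie in one interval on which its slope is one. It follows that $F_j(f)-F_j(f_*)=F_{j-1}(f)-F_{j-1}(f_*)>0$. ∎

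### B.3 Confounding that imitates an effect

Let $\alpha>\beta\ge0$ and $r>2s$. Partition the cube into $k\asymp n^{r/(2s)}$ cells. Let $\chi$ equal, on each cell, a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$ and support in the interior of the cube. Put
$$a=c_0h^\alpha,\qquad b=c_0h^\beta,\qquad R=ab,$$
so that $a\le b$ and $R^2\asymp n^{-r}$.

The parameters $\lambda,\xi\in\{\pm1\}$ and $U,V\in[-3b,3b]$ are constant on each cell. With $Y\in\{\pm1\}$, consider two models:
$$\begin{aligned}\text{confounded:}\quad&e=\tfrac12(1+a\xi\lambda\chi),&\mu_0&=b\lambda\chi+R\xi\chi^2,&\tau&=U\chi^2;\\ \text{randomized:}\quad&e=\tfrac12,&\mu_0&=b\lambda\chi,&\tau&=V\chi^2.\end{aligned}$$
For small $c_0$, they belong to $\mathcal P(\alpha,\beta)$ and $\mathcal P(\infty,\beta)$, respectively. The signs $\lambda$ will always be uniform, independent across cells, and independent of the other parameters.

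Let $\mathcal D$ be the event that no cell contains more than $n_0$ units and at most $\ell_nn^2/k$ cells contain two or more. Since $k/n$ grows polynomially, a union bound and Markov's inequality give $\mathbb P(\mathcal D)\to1$ for a large constant $n_0$.

**Lemma B.3.** *Fix a cell, the covariates of its $n_c\le n_0$ units, and a value $|V|\le2b$. Let $(\xi,\iota)\in\{\pm1\}\times\{0,1\}$ be random and independent of $\lambda$, with $\mathbb E[\xi\iota]=0$ and $\mathbb E\xi=\bar\xi$. Put $U=V-2R\xi(1-\iota)$. Let $1+\varrho$ be the likelihood ratio of the confounded mixture to the randomized mixture, for the treatments and outcomes in the cell. Then*
$$|\varrho|\le C\,\mathbf 1\{n_c\ge2\}\,(R|\bar\xi|+a^2).$$

*Proof.* Write $\tilde W=2W-1$. Relative to the uniform distribution on $(W,Y)$, one unit has density
$$p(\lambda)=1+Yb\lambda\chi+YWV\chi^2\in[1/2,3/2]$$
in the randomized model. In the confounded model its density is
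$$(1+\tilde Wa\xi\lambda\chi)\big\{p(\lambda)-\tilde WYR\xi\chi^2+2YW\iota R\xi\chi^2\big\}=p(\lambda)+\Delta .$$
The product of $\tilde Wa\xi\lambda\chi$ and $Yb\lambda\chi$ cancels the term $-\tilde WYR\xi\chi^2$. This leaves
$$\Delta=\tilde Wa\xi\lambda\chi(1+YWV\chi^2)+2YW\iota R\xi\chi^2+\lambda aRY\chi^3(2W\iota-1).$$
Thus $|\Delta|\le Ca$. Also $\mathbb E[\Delta\mid\lambda]=\lambda z$, where $z$ does not depend on $\lambda$ and $|z|\le2a|\bar\xi|+aR$.

Expand $\mathbb E\prod_l(p_l+\Delta_l)-\mathbb E\prod_lp_l$ over the units $l$ in the cell. A term with exactly one factor $\Delta_l$ equals $z_l\,\mathbb E[\lambda\prod_{l'\ne l}p_{l'}(\lambda)]$. It vanishes if $n_c=1$. Otherwise its size is at most $Cb|z_l|\le C(R|\bar\xi|+a^2)$. Every remaining term has at least two factors $\Delta_l$ and size at most $Ca^2$. Finally, divide by $\mathbb E\prod_lp_l\ge2^{-n_0}$. ∎

### B.4 Lower bounds

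*Proof of Theorem 4.1(b).* We use two standard facts. First, if $k\ge8\log M$, there are sign vectors $\xi^1,\dots,\xi^M\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$ (Varshamov–Gilbert). Second, if $M$ distributions have Kullback–Leibler divergence $o(\log M)$ to a common one, every test among them has average error probability at least $1/4$. This follows from Fano's inequality for $M\ge3$ and Pinsker's inequality for $M=2$. In both constructions below, the list consists of the $M$ possible effects.

Let $r>1-m$. On any partition with $k\ge8\log M$, take $e\equiv1/2$, $\mu_0\equiv0$, $Y\in\{\pm1\}$ and effects $n^{-r/2}\xi^i$. The divergence to the model with no effect is at most $n^{1-r}=o(\log M)$. The regret is therefore at least a constant times $n^{-r}$.

Now let $s<(1-m)/2$ and $r>r^*(s)$, which implies $r>2s$. Use the confounded models with $\beta=0$, $\xi=\xi^i$ and $U=-2R\xi^i$. Lemma B.3 applies with $V=0$ and $\iota=0$. Given covariates in $\mathcal D$, the divergence to the randomized mixture is at most
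$$\sum_c\mathbb E\varrho_c^2\le C\ell_nn^2R^2/k=n^{2-r-r/(2s)+o(1)}=o(\log M).$$
Distinct effects are at squared distance at least a constant times $R^2\asymp n^{-r}$, so the regret is at least of this order. ∎

*Proof of Proposition 3.1.* Use the construction of Section B.3. Fix $\varsigma\in(0,r)$ and let
$$N=\big\lceil n^{2-m-r-r/(2s)+\varsigma}\big\rceil .$$
By condition (a), this exponent lies in $(0,1)$, and $n^2a^4/k$ tends to zero polynomially. We regard the auxiliary randomness of the leaderboard as part of the data.

**Step 1: a chain of candidates.** In each cell, draw the following independently: a uniform sign $\xi$, a uniform label $G\in\{1,\dots,N\}$, and $U$ with density $\varphi(u)=b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$. For $0\le i\le N$, put
$$V_i=U+2R\xi\,\mathbf 1\{G>i\},\qquad f_i=V_i\chi^2 .$$
Generate the data from the confounded model, and call the joint distribution $Q$. The true effect is $f_N$, and $\|f_0-f_N\|^2\asymp R^2$. Applying condition (b) to the list $(f_0,f_N,\dots,f_N)$ gives
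$$Q\{F(f_N)<F(f_0)\}\to1 .$$
On this event, $F(f_{i+1})<F(f_i)$ for some $i$. This is the step that fails for general pairwise comparisons.

Since $k/N$ grows polynomially, with probability tending to one every label occurs in at least $k/(2N)$ cells. In that case $\|f_{i+1}-f_i\|^2\ge\varepsilon^2:=c_1R^2/N$ for all $i$. By a union bound, there is a deterministic $i$ for which the event
$$E=\mathcal D\cap\{F(f_{i+1})<F(f_i)\}\cap\{\|f_{i+1}-f_i\|\ge\varepsilon\}$$
satisfies $Q(E)\ge1/(2N)$. Write $V=V_i$ and $V'=V_{i+1}$.

**Step 2: one link reveals little about $\xi$.** Put $\iota=\mathbf 1\{G\le i\}$, so that $U=V-2R\xi(1-\iota)$. On $\{\iota=1\}$, the pair $(V,V')=(U,U)$ is independent of $\xi$. Hence $\mathbb E[\xi\iota\mid V,V']=0$, and so $\mathbb E[\xi\iota\mid V]=0$.

With $\varphi_\pm(u)=\varphi(u\pm2R)$, we have
$$\mathbb E\big(\mathbb E[\xi\mid U+2R\xi]\big)^2=\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le16R^2\int\big\{(\sqrt\varphi)'\big\}^2=4\pi^2a^2 .$$
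By Jensen's inequality, conditioning additionally on $G$ can only increase the second moment of a conditional mean. Also $V'=V$ unless $G=i+1$. Therefore
$$\mathbb E\big(\mathbb E[\xi\mid V]\big)^2\le4\pi^2a^2,\qquad\mathbb E\big(\mathbb E[\xi\mid V,V']\big)^2\le4\pi^2a^2+1/N. \tag{12}$$

**Step 3: change of measure.** Under a new distribution $P$, let $(V,V')$ keep its law and generate the data from the randomized model with effect $V\chi^2$. Let $T$ be the likelihood ratio of $Q$ to $P$ for $(V,V',\text{data})$. Let $T_0=\mathbb E_P[T\mid V,\text{data}]$ be the ratio for $(V,\text{data})$.

Condition on covariates in $\mathcal D$. Under $P$, each ratio is a product over cells of independent factors $1+\varrho_c$ with mean one. By Step 2, Lemma B.3 applies to both ratios, and in particular $|\varrho_c|\le CR$.

Let $p=\lceil\ell_n^2\rceil$. Then $p|\varrho_c|\le1$, so $\mathbb E_P(1+\varrho_c)^p\le1+p^2\mathbb E_P\varrho_c^2$. Lemma B.3 and (12) give
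$$\mathbb E_PT_0^p\le\exp\Big(Cp^2\ell_n\frac{n^2a^4}k\Big)\le2,\qquad\mathbb E_PT^p\le\exp\Big\{Cp^2\ell_n\frac{n^2}k\Big(a^4+\frac{R^2}N\Big)\Big\}\le M .$$
The last inequality uses $n^2R^2/(kN)\le Cn^{m-\varsigma}$. For any likelihood ratio, $Q(T>x)\le x^{1-p}\mathbb E_PT^p$. Thus, within $\mathcal D$, each of the events $\{T_0>2\}$ and $\{T>M\}$ has $Q$-probability at most $2^{2-p}=o(1/N)$.

Let $\vartheta=P(E\mid V,\text{data})$. The conditional expectation of $T\,\mathbf 1_E\,\mathbf 1\{T\le M\}$ given $V$ and the data is at most $\min(T_0,M\vartheta)$. Consequently,
$$\frac1{3N}\le Q(E,\ T_0\le2,\ T\le M)\le\mathbb E_P\min(2,M\vartheta). \tag{13}$$

**Step 4: a hard list in a randomized experiment.** Under $P$, the variable $V'$ is independent of the data given $V$. Draw $M-1$ conditionally independent copies of $V'$ given $V$. Form a list from the true effect $V\chi^2$ and the $M-1$ functions $V'\chi^2$. Replace any of these at distance less than $\varepsilon$ from the true effect by the true effect itself.

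Given the list and the parameters, the data are i.i.d. from a member of $\mathcal P(\infty,\beta)$. If $E$ holds for at least one copy, the leaderboard selects a candidate with error at least $\varepsilon^2$. By (13), this has probability
$$\mathbb E_P\{1-(1-\vartheta)^{M-1}\}\ge\tfrac12\mathbb E_P\min\{1,(M-1)\vartheta\}\ge\tfrac14\mathbb E_P\min(2,M\vartheta)\ge\frac1{12N}.$$
Hence
$$\mathcal R_n(\infty,\beta)\ge\frac{c_1R^2}{12N^2}\asymp n^{-(4-2m-r-r/s)-2\varsigma}.$$
Since $\varsigma$ can be arbitrarily small, the proposition follows. ∎

*Proof of Theorem 3.1, necessity.* Suppose that a leaderboard attains $r$, and let $\theta=\sup_sr(s)$. We may assume $\theta>0$. By Theorem 4.1(b), $r\le r^*$, and so $\theta\le1-m$. It remains to show that $r(s)>4s/(1+4s)$ implies
$$r(s)(1+1/s)\le4-2m-\theta. \tag{14}$$
If $r(s)\le2s$, the left side is at most $(1-m)+2$, which is at most the right side.

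Otherwise apply Proposition 3.1 with $\alpha=sd$, $\beta=0$ and exponents increasing to $r(s)$. Since $\mathcal P(\infty,0)\subset\mathcal P(s'd,0)$ for every $s'>0$, we obtain $r(s')\le4-2m-r(s)(1+1/s)$. Taking the supremum over $s'$ gives (14). ∎

*Proof of Theorem 4.2, remaining claims.* Necessity in (a) follows from Theorem 3.1 by taking $\beta=0$. For (b), the exponent $r^*(s)=4s/(1+2s)$ exceeds $2s$ because $s<1/2$. It exceeds $4sd/(d+4\alpha)$ because $\alpha>\beta$. Apply Proposition 3.1 with $r$ increasing to $r^*(s)$, and note that $4-r^*(s)(1+1/s)=r^*(s)$. ∎

*Proof of Corollary 3.1.* (a) The inequality $r^*\le r_\theta$ forces $\theta=1-m$. For this value, $(3-m)s/(1+s)\ge r^*(s)$ holds exactly when $s\ge(1-m)/2$. For smaller $s$ we therefore need $r^*(s)\le4s/(1+4s)$, which is equivalent to $4s(1-m)\le m$. This holds for all $s<(1-m)/2$ if and only if $2(1-m)^2\le m$, that is, $m\ge1/2$.

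(b) The choice $\theta=r^*(s_0)$ gives $r_\theta(s_0)=r^*(s_0)$. The bound for randomized experiments is Theorem 4.2(b). Suppose a leaderboard were minimax at both $s_0$ and another value. Theorem 4.2(b) at the smaller value would then contradict minimaxity at the larger one, because every class contains the randomized experiments.

(c) At $s=1/6$ we have $r^*=1/2$ and $r_\theta\le\max\{2/5,(4-\theta)/7\}$. At $s=1/2$ we have $r^*-r_\theta=1-\theta$. The first gap is at least $1/16$ if $\theta\ge15/16$, and the second is at least $1/16$ otherwise.

Conversely, take $\theta=15/16$. Then $\theta\ge r^*-1/16$, and
$$\frac{(4-\theta)s}{1+s}-\Big(\frac{4s}{1+2s}-\frac1{16}\Big)=\frac{(6s-1)^2}{16(1+s)(1+2s)}\ge0 .$$
Hence $r_\theta\ge r^*-1/16$ everywhere. ∎
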